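\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\gate}[1]{\langle #1\rangle}
\newcommand{\Show}{\mathsf{show}}

\title{Simple recurrent graph neural networks\\ are as expressive as arbitrary ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct one fixed recurrent graph neural network, consisting of a sum aggregator, an affine map and an activation function, that simulates every recurrent graph neural network over the reals on all finite graphs. For the truncated ReLU this settles a question left open by Ahvonen, Heiman, Kuusisto and Lutz: simple recurrent networks capture infinitary graded modal logic. The same holds for the ReLU and for every nonconstant smooth activation with a finite limit at $-\infty$ or $+\infty$, in each case with a linear classifier and a constant margin.
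\end{abstract}

\section{Introduction}

\citet{ahvonen} characterized the node properties that recurrent Graph Neural Networks (GNNs) can express. Their general model allows arbitrary aggregation and combination functions. They also consider \emph{R-simple} GNNs, in which a round consists of a sum over the neighbors, an affine map and the truncated ReLU. Write $\omega$-GML for the logic of countable disjunctions of formulas of graded modal logic. Two of their results are as follows.

\begin{theorem}[\citealp{ahvonen}]
\label{thm:known}
(a) In the floating-point model, recurrent GNNs and R-simple recurrent GNNs express the same node properties. (b) Over the reals, recurrent GNNs express exactly the node properties definable in $\omega$-GML.
\end{theorem}

This leaves open whether (a) holds over the reals, that is, whether the standard architecture attains the power described in (b). The difficulty is that a network of fixed size must handle neighborhoods of every size. With a piecewise polynomial activation, no fixed number of rounds even separates all trees of depth two \citep{khalifebasu}. With the sigmoid or $\tanh$, no fixed number of rounds expresses certain single formulas of graded modal logic with a margin \citep{khalifetonelli}.

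The closest positive result that we know is due to \citet{rosenbluth}. They show that recurrent ReLU networks with rational weights compute all computable invariants of color refinement with polynomial overhead, on undirected graphs whose size is given to the nodes. Without the size, \citet{bollen} express the graded $\mu$-calculus. For analytic activations, \citet{amir}, \citet{bravo} and, assuming Schanuel's conjecture, \citet{kojelis} obtain distinct features for distinct colors, which leaves the classification itself to an unrestricted readout.

We answer the question affirmatively. In fact one network suffices for all tasks, and only the embedding of the node labels changes. For the truncated ReLU and the ReLU, the weights are rational, and message-passing algorithms are simulated with polynomial overhead, on directed graphs and without knowledge of the size (Theorem~\ref{thm:relu}). We then prove universality for smooth activations, including the sigmoid, $\tanh$, softplus, GELU and SiLU (Theorem~\ref{thm:smooth}). Like Theorem~\ref{thm:known}(b), these are statements about exact arithmetic. We claim no efficient time bound in the smooth case.

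\section{Main results}

All graphs are finite and directed, which includes undirected graphs as a special case. Each node $v$ has a label $\lambda(v)\in\{1,\dots,L\}$ and a set $\Nb(v)$ of out-neighbors.

\begin{definition}
A recurrent GNN consists of an initialization $\pi:\{1,\dots,L\}\to\R^d$, arbitrary functions $\mathrm{AGG}$ and $\mathrm{COM}$, and a set $F\subseteq\R^d$. It computes the features
\[
h_v^0=\pi(\lambda(v)),\qquad
h_v^{t+1}=\mathrm{COM}\big(h_v^t,\ \mathrm{AGG}\{\!\{h_u^t:u\in\Nb(v)\}\!\}\big).
\]
Its output $b_t(v)$ is $+1$ if $h_v^t\in F$ and $-1$ otherwise. It accepts $v$ if $b_t(v)=+1$ for some $t$, and it expresses the property of being accepted. It is $\sigma$-simple if, for some matrices $C,A$ and some vector $\gamma$,
\[
h_v^{t+1}=\sigma\Big(Ch_v^t+A\sum_{u\in\Nb(v)}h_u^t+\gamma\Big),
\]
where $\sigma$ acts coordinatewise. R-simple means $\clip$-simple, where $\clip(x)=\min(1,\max(0,x))$.
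\end{definition}

\begin{definition}
A $\sigma$-simple network is a tuple $(C,A,\gamma,w)$, where $w:\R^d\to\R$ is affine. Together with an initialization it defines a $\sigma$-simple GNN with $F=\{w>0\}$. This GNN simulates $\mathcal G$ if, at every node $v$ of every graph, $|w(h_v^t)|\ge1/2$ for all $t$, and its output sequence is obtained from that of $\mathcal G$ by repeating each term a finite, positive number of times. The network is universal if for every $L$ and every recurrent GNN $\mathcal G$, some initialization makes it simulate $\mathcal G$.
\end{definition}

We need two short lemmas. The first replaces an arbitrary GNN by a coloring with integers. It encodes a multiset as a product of primes, as \citet{matula} did for rooted trees. Later we compute this product by summing logarithms of primes, which is the injective sum aggregator of \citet{sarkar}. Let $p_1<p_2<\cdots$ be the odd primes, and put
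\[
c_0(v)=2\lambda(v)-1,\qquad c_{t+1}(v)=2^{c_t(v)}\prod_{u\in\Nb(v)}p_{c_t(u)}.
\]
By unique factorization, these numbers name the colors of color refinement.

\begin{lemma}
\label{lem:colors}
The sequence $c_t(v)$ is strictly increasing in $t$. For every recurrent GNN there is a function $\beta:\mathbb N_{\ge1}\to\{\pm1\}$ such that $b_t(v)=\beta(c_t(v))$ on all graphs. Moreover, if $N\ge1$ and $[n]$ denotes $\min(n,N)$, then
\begin{equation}
\label{eq:trunc}
[c_{t+1}(v)]=\Big[\,2^{[c_t(v)]}\,\Big[\prod_{u\in\Nb(v)}p_{[c_t(u)]}\Big]\Big].
\end{equation}
\end{lemma}

\begin{proof}
The first and last statements follow from $2^a>a$ and $p_a>a$. For the second, set $\xi(2\lambda-1)=\pi(\lambda)$ and define $\xi$ arbitrarily on the other odd numbers. An even number has a unique factorization $c=2^a\prod_i p_{a_i}$, in which $a$ and all $a_i$ are less than $c$. So we may set $\xi(c)=\mathrm{COM}(\xi(a),\mathrm{AGG}\{\!\{\xi(a_i)\}\!\})$. By induction $h_v^t=\xi(c_t(v))$. Let $\beta(c)=+1$ exactly when $\xi(c)\in F$.
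\end{proof}

The second lemma is a change of coordinates. A \emph{$\sigma$-sum} is a finite linear combination of functions $\sigma\circ\ell$ with $\ell$ affine.

\begin{lemma}
\label{lem:sums}
Suppose that $y_v^{t+1}=\Phi(y_v^t,\sum_{u\in\Nb(v)}y_u^t)$, that every coordinate of $\Phi$ is a $\sigma$-sum, and that $y_v^0$ depends only on $\lambda(v)$. Then $y_v^t=Wh_v^t$ for the features of a $\sigma$-simple GNN, where $W,C,A,\gamma$ depend only on $\Phi$.
\end{lemma}

\begin{proof}
Write $\Phi(y,\bar y)=W\sigma(C_0y+A_0\bar y+\gamma)$. Use a separate nonempty set of neurons, with nonzero coefficients, for each coordinate, writing $0=\sigma(0)-\sigma(0)$ if necessary. Then $W$ has a right inverse $W^+$. Take $C=C_0W$, $A=A_0W$ and $h_v^0=W^+y_v^0$.
\end{proof}

Our first theorem includes a time bound, for which we need a computational model. A \emph{message-passing algorithm} is given by a Turing machine $M$, an optional infinite binary advice tape $\alpha$, and an initial binary string for each label. The state $S_{t+1}(v)$ is the result of running $M$ on $S_t(v)$ and the sorted list of the states $S_t(u)$, $u\in\Nb(v)$. We assume that these runs halt. The first bit of $S_t(v)$ gives the output $b_t(v)$, so it makes sense to simulate an algorithm. Let $T_t(v)$ be the least integer $N\ge\max(t,1)$ that bounds all state lengths, out-degrees and running times occurring in the recursive computation of $S_t(v)$.

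\begin{theorem}
\label{thm:relu}
Let $\sigma$ be $\clip$ or the ReLU. There is a universal $\sigma$-simple network with rational weights. Moreover, for every $M$ there is a $\sigma$-simple network with rational weights that, suitably initialized, simulates every message-passing algorithm with machine $M$. It displays $b_t(v)$ within a number of rounds polynomial in $T_t(v)$. If there is no advice, the initialization is rational too.
\end{theorem}

\begin{proof}
The first statement follows from the second. Use the states $(\beta(c_t(v)),c_t(v))$ and the advice $\beta(1)\beta(2)\cdots$ of Lemma~\ref{lem:colors}. The machine that updates these states does not depend on $\beta$ or $L$. Since $\clip(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, it remains to realize the second statement by $\clip$-sums and apply Lemma~\ref{lem:sums}. A prime will denote the value of a variable in the next round.

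Consider a machine at each node with finitely many control states and registers $x_0,x_1,\dots,x_R\in[0,1]$. In every round, $x_0'=\clip(\sum_{u\in\Nb(v)}x_1(u))$. In control state $e$ the machine performs rational affine assignments $x_i'=\clip(\ell_{e,i}(x))$ for $i\ge1$. It then moves to a state $e_0$ or $e_1$ according to the value of a register $x_{i(e)}$, which must be $0$ or $1$ unless $e_0=e_1$. Let $g_e$ be the indicator of state $e$, and let the integer $K$ bound all $\ell_{e,i}$ on the unit cube. Then
\begin{align*}
x_i'&=\sum_e\clip\big(\ell_{e,i}(x)-K(1-g_e)\big)\qquad(i\ge1),\\
g_{\bar e}'&=\sum_{e:\,e_1=\bar e}\clip(g_e+x_{i(e)}-1)+\sum_{e:\,e_0=\bar e}\clip(g_e-x_{i(e)}),
\end{align*}
so the machine is a system of $\clip$-sums.

Following \citet{ss94,ss95}, store a finite or infinite stack of bits $a_1a_2\cdots$ as $x=\sum_i(2a_i+1)4^{-i}$. Then $\clip(4x)$ tests whether the stack is nonempty, $\clip(4x-2)$ is its top bit, $(x+2a+1)/4$ pushes $a$, and $4x-2a-1$ pops $a$. Two stacks form a tape. Thus every node can run a Turing machine, at a fixed number of rounds per step. Initially one tape contains a self-delimiting code of $S_0(v)$ followed by $\alpha$. An output register $x_R\in\{0,1\}$ initially encodes $b_0(v)$, and $w=2x_R-1$.

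The nodes run phases $N=1,2,\dots$. Every local computation in phase $N$ will take time polynomial in $N$. We pad it with a step counter so that its duration depends only on $N$, and hence all nodes stay in step.

Suppose that in phase $N$ every node holds a bit, and that $n$ out-neighbors of $v$ hold a $1$. Every node halves its bit $N$ times and places the result in $x_1$. Then $v$ reads and stores $x_0=\min(n2^{-N},1)$. For $1\le k\le N+1\le2^N$, the number $\clip(x_0-(k-1)2^{-N})$, after $N$ clipped doublings, is $1$ if $n\ge k$ and $0$ otherwise. In this way $v$ learns $\min(n,N+1)$.

Phase $N$ restarts the algorithm and runs $N$ of its rounds. Each node holds either its correct state, of length at most $N$, or a failure symbol $\bot$. It starts with $\bot$ if its initial string is too long. In each simulated round, a node first counts its out-neighbors and those that hold $\bot$. It then prefixes its state with a $1$ to obtain an integer $m<2^{N+1}$, taking $m=0$ for $\bot$. It broadcasts the binary digits of $m,m^2,\dots,m^N$, each padded to $N(N+1)$ digits, one digit at a time.

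If $v$ holds $\bot$, has an out-neighbor holding $\bot$, or has more than $N$ out-neighbors, its next state is $\bot$. Otherwise the digit counts give it the power sums $\sum_{u\in\Nb(v)}m_u^k$ for $k\le N$. As in \citet{zaheer}, these determine the multiset of the $m_u$. Indeed, Newton's identities give the polynomial $\prod_u(Z-m_u)$, and polynomials over $\mathbb Q$ can be factored in polynomial time \citep{lll}. The node then runs $M$ for at most $N$ steps. It passes to $\bot$ if $M$ has not halted with a string of length at most $N$.

By induction every state other than $\bot$ is correct, and $v$ obtains $S_t(v)$ in every phase $N\ge T_t(v)$. Each node remembers the index $k$ of the last output that it displayed. When it obtains $S_{k+1}(v)$, it updates $x_R$ and increments $k$. This displays all outputs in order, and $b_t(v)$ appears by the end of phase $T_t(v)$.
\end{proof}

This proof uses the exactly linear and exactly constant pieces of $\clip$. A smooth activation need not have either, and a fixed error per round would destroy the stacks and be multiplied by unbounded degrees. In the next proof we store the data at a scale that tends to zero, so that any finite computation eventually becomes accurate. Small signals were used as memory in sigmoidal networks by \citet{kilian}, and registers that relax to a target under a clock signal appear in \citet{branicky}.

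\begin{theorem}
\label{thm:smooth}
Let $\sigma\in C^\infty(\R)$ be nonconstant and have a finite limit at $-\infty$ or at $+\infty$. Then there is a universal $\sigma$-simple network.
\end{theorem}

\begin{proof}
We first describe programs for an ideal machine. We then build one system of $\sigma$-sums that executes any list of instructions, with an error per instruction that tends to zero.

\medskip\noindent\emph{Step 1: ideal programs.}
Each node has real registers $X_1,\dots,X_{10}$. Let $f(Q)=Q/(1+Q)$. The finite instruction set $\mathcal E$ consists of
\begin{gather*}
X_i:=0,\quad X_i:=1,\quad X_i:=X_j,\quad X_i:=X_j+X_k,\quad X_i:=-X_j/2\qquad(i\ne j,k),\\
X_i:=X_1X_2\quad(i\ne1,2),\qquad
X_i:=f\Big(\sum_{u\in\Nb(v)}X_1(u)^2\Big)\quad(i\ne1),
\end{gather*}
and an instruction $\Show$, which sets the output to the sign of $X_1$. We call the instruction involving $f$ an aggregation. In a \emph{step}, every node executes one instruction. A step is \emph{legal} if $|X_1|\ge1/2$ at every node executing $\Show$ and, in case some node aggregates, all nodes aggregate and all have $X_1\ge1/2$. A \emph{program} is a finite sequence of steps in which the instruction of a node depends only on its label.

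Legal steps are uniformly continuous on bounded sets of register values in the maximum norm, uniformly over all graphs. For an aggregation, changing every $X_1\ge1/2$ by at most $\eta$ multiplies the sum by $1+O(\eta)$, and this changes $f$ by $O(\eta)$ whatever the degree. The instructions generate all dyadic constants, so Horner's rule evaluates any univariate polynomial with dyadic coefficients using six scratch registers. By the Weierstrass theorem, a program can therefore apply any continuous function on a compact interval to any accuracy.

Fix a recurrent GNN $\mathcal G$, with $\beta$ as in Lemma~\ref{lem:colors}. For $N\ge1$ let $t(N,v)$ be the largest $t$ with $c_t(v)<N$, or $0$ if there is none. Since $c_t(v)$ is strictly increasing,
\begin{equation}
\label{eq:stutter}
t(1,v)=0,\qquad t(N+1,v)-t(N,v)\in\{0,1\},\qquad t(N,v)\to\infty.
\end{equation}
We construct a program $P_N$ that shows $b_{t(N,v)}(v)$. Each node keeps a number $Y\in\{\pm1,\dots,\pm N\}$. It first loads $Y=b_0(v)[c_0(v)]$. This is the only part that depends on the label, and we pad it to a common length. The following is then repeated $N$ times.
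\begin{enumerate}
\item Set $X_1=\sqrt{\log p_{|Y|}}>1$ and aggregate. The result is $f(\log n)$, where $n=\prod_{u\in\Nb(v)}p_{|Y(u)|}$.
\item Apply a continuous function on $[0,1]$ that maps $f(\log n)$ to $[n]$ for every integer $n\ge1$. One exists, since it can be taken constant on $[f(\log N),1]$.
\item Let $c=[2^{|Y|}[n]]$. Replace $Y$ by $\beta(c)c$ if $c<N$, and by $\operatorname{sign}(Y)N$ otherwise. This is a function of the integer $Y+(2N+1)[n]$.
\end{enumerate}
Finally copy $Y$ to $X_1$ and execute $\Show$. By \eqref{eq:trunc}, $|Y|=[c_t(v)]$ after $t$ repetitions, so the final sign is $b_{t(N,v)}(v)$. Extend the finite tables above to continuous functions, and replace all the univariate functions by sufficiently good polynomial approximations. By uniform continuity, the resulting program $P_N$ shows the same sign on every graph. It has $X_1\ge3/4$ at each aggregation and $|X_1|\ge3/4$ at its only $\Show$.

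\medskip\noindent\emph{Step 2: gates.}
Put $\epsilon=10^{-3}$. There are $\sigma$-sums, written with angle brackets, such that for arguments in $[-10,10]$,
\begin{align*}
\gate{a}&=a+\theta a^4, && |\theta|\le\epsilon,\\
\gate{a_1,\dots,a_k}&=a_1\cdots a_k(1+\theta), && |\theta|\le\epsilon\min(1,\max\nolimits_i|a_i|)\qquad(k=2,3,4).
\end{align*}
Indeed, $\sigma$ is not a polynomial, so there are points $z_k$ with $\sigma^{(k)}(z_k)\ne0$. For the first gate take $\sum_{j=0}^3\mu_j\sigma(z_1+j\eta a)/(\eta\sigma'(z_1))$, where $\mu=(-\frac{11}6,3,-\frac32,\frac13)$. By Taylor's theorem this is $a+O(\eta^3a^4)$. For the others, divide the identity
\[
\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\sigma\Big(z_k+\eta\sum_{i\in S}a_i\Big)
=\eta^ka_1\cdots a_k\int_{[0,1]^k}\sigma^{(k)}\Big(z_k+\eta\sum_it_ia_i\Big)\,dt
\]
by $\eta^k\sigma^{(k)}(z_k)$. In both cases fix $\eta$ sufficiently small.

We also need a $\sigma$-sum $J$ and a constant $c_J>0$ with
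\begin{equation}
\label{eq:J}
J(0)=0,\qquad J'(0)=1,\qquad c_J\min(a,1)\le J(a)\le\tfrac14\quad\text{for all }a\ge0.
\end{equation}
Replacing $\sigma(x)$ by $\pm\sigma(\pm x)$ does not change the class of $\sigma$-sums. So we may assume that $\sigma$ has a finite limit at $-\infty$ and exceeds it somewhere. By Sard's theorem, $\sigma$ attains a regular value above this limit. Let $z_0$ be the least point at which it attains that value. Then $\sigma'(z_0)>0$. The function $a\mapsto\sigma(z_0)-\sigma(z_0-a)$ is positive for $a>0$ and has a finite positive limit at infinity. Rescaling its value and its argument gives $J$.

\medskip\noindent\emph{Step 3: the network.}
For continuous nonpolynomial $\sigma$, the $\sigma$-sums are uniformly dense in the continuous functions on any compact subset of $\R^n$ \citep{leshno}. We use this to choose three more kinds of $\sigma$-sums.

Call the elements of $\mathcal E\cup\{*\}$ \emph{flags}. Choose disjoint nondegenerate closed intervals $I_E\subset[0,1]$, one for each set $E$ of flags. Let $\Gamma$ be a $\sigma$-sum with $\Gamma(I_E)\supseteq[0,1]$ for every $E$. For each flag $e$, let $D_e$ be a $\sigma$-sum which on $I_E$ is within $\epsilon$ of $1$ if $e\in E$, and within $\epsilon$ of $-1$ otherwise. Finally, let $H(w,y,a)$ be a $\sigma$-sum that, for $|w|,|y|\le2$, is within $\epsilon$ of
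\[
\operatorname{sign}w\ \text{ if }|a+1|\le\epsilon\text{ and }|w|\ge\tfrac12,
\qquad
\operatorname{sign}y\ \text{ if }|a-1|\le\epsilon\text{ and }|y|\ge\tfrac12.
\]

The variable $s$ below is the scale, and $x_i/s$ represents $X_i$. Each instruction $e\ne\Show$ has a target register $i(e)$ and a linear \emph{source} $\ell_e$. In the order in which the instructions were listed, the sources are $0$, $s$, $x_j$, $x_j+x_k$, $-x_j/2$, $r$ and $q$. The system at node $v$ is
\begin{align*}
z'&=\Gamma(z),\qquad a_e'=D_e(z) &&\text{(flags)}\\
s'&=\gate{s}-\gate{s,s,s,s} &&\text{(scale)}\\
\kappa_e'&=\gate{\kappa_e}+\tfrac14\gate{\kappa_e,\,a_e-\kappa_e}+\gate{s,s,s,s}\quad(e\in\mathcal E) &&\text{(switches)}\\
x_i'&=\gate{x_i}+\tfrac12\textstyle\sum_{e:\,i(e)=i}\gate{\kappa_e,\,\ell_e-x_i} &&\text{(registers)}\\
r'&=\gate{r}+\gate{x_1,x_2}-\gate{s,r} &&\text{(product)}\\
m'&=\gate{x_1,x_1},\qquad g'=J\big(\textstyle\sum_{u\in\Nb(v)}m(u)\big) &&\text{(messages)}\\
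q'&=\gate{q}+\gate{g,\,s-q}-\gate{s,s,q} &&\text{(aggregate)}\\
y'&=\gate{x_1}+\tfrac38\gate{\kappa_{\Show},\,y,\,2-y,\,2+y},\qquad w'=H(w,y,a_*) &&\text{(output).}
\end{align*}
Every right side is a $\sigma$-sum. By Lemma~\ref{lem:sums} this defines a $\sigma$-simple network with classifier $w$, and it depends only on $\sigma$.

For any sequence $E_1,E_2,\dots$ of sets of flags, the sets $\{z:\Gamma^{t-1}(z)\in I_{E_t}\text{ for }1\le t\le n\}$ are nonempty, compact and nested. An initial value of $z$ in their intersection \emph{raises} exactly the flags of $E_t$ in round $t$. By this we mean that $a_e$ is within $\epsilon$ of $1$ for $e\in E_t$, and within $\epsilon$ of $-1$ otherwise. We start with all $a_e=-1$. Thus each label can be given an arbitrary schedule of flags from round $1$ on. The estimates below use nothing else about $z$.

All nodes start with the same small $s>0$. Since $s'=s-(1+\theta)s^4$ with $|\theta|\le2\epsilon$, the scale decreases to $0$. It is the same function of time at all nodes of all graphs.

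To execute a step that begins at scale $s=\delta$, let $T=\lceil\delta^{-5/2}\rceil$. A node with instruction $e$ raises no flag for $T$ rounds, raises $e$ for $T$ rounds, and then raises no flag for $T$ rounds. If $e=\Show$, it also raises $*$ in the last round of the middle period.

\medskip\noindent\emph{Step 4: accuracy of one step.}
Call a configuration \emph{$B$-clean} if at every node
\[
|x_i|,|r|,|q|\le Bs,\quad 0<\kappa_e\le10s^4,\quad m\ge0,\quad 0\le g\le\tfrac14,\quad |y|\le1.3,\quad \big||w|-1\big|\le\epsilon.
\]

\begin{claim}
Fix $B\ge1$. Execute a legal step from a $B$-clean configuration at scale $\delta$, where $X_i=x_i/s$. The following hold as $\delta\to0$, uniformly over graphs, nodes and such configurations. The final values $x_i/s$ differ from the results of the ideal step by $o(1)$. The final configuration is $(2+2V^2)$-clean, where $V$ is the largest final value of $|x_i/s|$. The variable $w$ stays within $\epsilon$ of $\pm1$, and it keeps its sign except that $\Show$ sets it, once, to the sign of $X_1$.
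\end{claim}

We will use the following consequence of convexity. Suppose that in each round $\xi'=(1-\nu)\xi+\nu\zeta+\mathrm{err}$, where $0\le\nu_0\le\nu\le1$, $|\mathrm{err}|\le\rho$, and $\zeta$ lies in a fixed interval $I$. Then after $t$ rounds, with $1/0=\infty$,
\begin{equation}
\label{eq:relax}
\operatorname{dist}(\xi_t,I)\le(1-\nu_0)^t\operatorname{dist}(\xi_0,I)+\rho\min(t,1/\nu_0).
\end{equation}
We argue up to and including the first round, if there is one, in which some $|x_i|$, $|r|$ or $|q|$ exceeds $20B^4\delta$. The bounds obtained will show that there is no such round. All gate arguments lie in $[-10,10]$ by the bounds below, and the conditions $m\ge0$ and $0\le g\le1/4$ persist. Throughout the step, $s=\delta+O(T\delta^4)=\delta(1+o(1))$.

\emph{Switches.} For $0<\kappa_e\le1.1$ we have
\[
\kappa_e'=\kappa_e\Big(1+\frac{\pm1-\kappa_e}{4}+\theta\Big)+(1+\theta')s^4,\qquad|\theta|\le0.01,\quad|\theta'|\le\epsilon,
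\]
with the plus sign when $e$ is raised. Hence $s^4/2\le\kappa_e'\le1.1$. When $e$ is not raised, the factor multiplying $\kappa_e$ is at most $0.8$. So the bound $\kappa_e\le10s^4$ persists if it holds, and is restored within $T$ rounds if it does not. When $e$ is raised, the factor is at least $1.01$ for $\kappa_e\le0.9$, and the interval $[0.9,1.1]$ is invariant. So $\kappa_e$ enters this interval within $O(\log(1/\delta))$ rounds.

It follows that a register other than the target changes by $O(\delta^4)$ per round, and so by $O(\delta^{3/2})=o(\delta)$ during the whole step.

\emph{Product.} We have
\[
r'=(1-s)r+s\cdot\frac{x_1x_2}{s}+O(\delta^3).
\]
Apply \eqref{eq:relax} with $\nu_0=\delta/2$. It gives $|r|\le\max(B\delta,\sup|x_1x_2/s|)+o(\delta)$. It also gives $r=x_1x_2/s+o(\delta)$ whenever $x_1$ and $x_2$ have varied by only $o(\delta)$ during the preceding $T/2$ rounds.

\emph{Aggregate.} Write $\gate{g,s-q}=\tilde g\,(s-q)$, where $\tilde g=g(1+\theta)$ as in Step~2. Then
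\[
q'=(1-\nu)q+\nu\phi s+O(\delta^4),\qquad \nu=\tilde g+\delta^2(1+o(1)),\qquad\phi=\tilde g/\nu\in[0,1].
\]
Here $\delta^2/2\le\nu\le1$ and $T\delta^2\to\infty$. By \eqref{eq:relax}, $|q|\le(B+o(1))\delta$ throughout, and $|q|\le(1+o(1))\delta$ after the first period.

Suppose now that the step is an aggregation, and let $Q=\sum_{u\in\Nb(v)}X_1(u)^2$ at its start. No node has target $x_1$, and all have $X_1\ge1/2$. So from the third round on, $g=J(\delta^2Q(1+o(1)))$, uniformly in the degree. If $Q\le1/\delta$, then \eqref{eq:J} and the bound on $\theta$ give $\tilde g=\delta^2Q(1+o(1))$, and hence $\phi=f(Q)+o(1)$. If $Q>1/\delta$, then $\tilde g\ge c_J\delta/2$, so $\phi$ and $f(Q)$ are both $1-o(1)$. In either case \eqref{eq:relax} gives $q=\delta f(Q)+o(\delta)$ from the end of the first period on.

\emph{Target.} The target of an instruction $e\ne\Show$ is not one of its operands. The estimates above therefore show that $|\ell_e|\le(2B^2+o(1))\delta$ throughout. They also show that $\ell_e=\delta X^*+o(\delta)$ during the last two periods, where $X^*$ is the ideal result. The target $x$ satisfies
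\[
x'=(1-\nu)x+\nu\ell_e+O(\delta^4),\qquad \nu=\tfrac12\kappa_e(1+\theta)\in(0,0.6),
\]
and $\nu\ge0.4$ during the second half of the middle period. By \eqref{eq:relax}, $x=\delta X^*+o(\delta)$ at the end of that period. By \eqref{eq:relax} with $\nu_0=0$, this remains true during the last period, and $|x|\le3B^2\delta$ throughout the step.

Thus all registers are bounded by $3B^2\delta$, and $|r|,|q|\le10B^4\delta$. So the threshold $20B^4\delta$ is never exceeded. During the last period all registers vary by $o(\delta)$, so at its end $|r|\le(V^2+o(1))s$.

\emph{Output.} The odd function $\psi(y)=\frac38y(4-y^2)$ satisfies $0\le\psi\le1.16$ on $[0,2]$. Hence the bound $|y|\le1.3$ persists. Suppose that the instruction is $\Show$. In the first period $y'=x_1+O(\delta^4)$, so $y$ takes the sign of $X_1$. From then on both terms of $y'$ have that sign, and $|y|\ge\delta/4$. We have $\psi(y)\ge1.4y$ on $[0,\frac12]$ and $\psi(y)\ge0.7$ on $[\frac12,1.3]$. So, once $\kappa_{\Show}\ge0.9$, the value $|y|$ reaches $1/2$ within $O(\log(1/\delta))$ rounds. It stays at least $1/2$ until the end of the middle period. When $*$ is raised, $H$ copies the sign of $y$ to $w$. In all other rounds, and during all other instructions, $H$ preserves the sign of $w$. This proves the claim.

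\medskip\noindent\emph{Step 5: the schedule.}
Let $Z$ be the program that sets the ten registers to zero in turn. By the claim, there is $s_*>0$, depending only on $\sigma$, such that $Z$ takes $4$-clean configurations with $s\le s_*$ to $4$-clean configurations. Start every node with $s=s_*$, $\kappa_e=s_*^4$, $w=b_0(v)$ and $x_i=r=m=g=q=y=0$.

The program $ZP_NZ$ has finitely many steps. Started from a $4$-clean configuration, its ideal register values are bounded independently of the graph, and it satisfies the conditions for legality with room to spare. By the claim and the uniform continuity of legal steps, there is therefore $s_N>0$ with the following property. Started from any $4$-clean configuration with $s\le s_N$, the execution of $ZP_NZ$ sets the sign of $w$ to $b_{t(N,v)}(v)$, makes no other change to that sign, and ends in a $4$-clean configuration.

For $N=1,2,\dots$ in turn, repeat $Z$ until $s\le s_N$, and then execute $ZP_NZ$. Since $s$ is a fixed function of time that tends to zero, this prescribes one schedule of flags for each label, independently of the graph. Choose the initial value of $z$ for each label accordingly. Then $|w|\ge1-\epsilon$ in every round, and the sign of $w$ runs through $b_0(v),b_{t(1,v)}(v),b_{t(2,v)}(v),\dots$. By \eqref{eq:stutter}, the network simulates $\mathcal G$.
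\end{proof}

The hypothesis at infinity cannot simply be dropped, because no continuous periodic activation admits a universal network. To see this, let $h^t$ be the features of a node without out-neighbors, and suppose that $w(h^T)>0$. A node with the same label and with $n$ such nodes as its out-neighbors receives the additional inputs $nAh^0,\dots,nAh^{T-1}$. By Dirichlet's approximation theorem, some $n\ge1$ makes all their coordinates as close as we like to multiples of the period. By continuity that node is accepted too. So the property of having no out-neighbor cannot be expressed with $F=\{w>0\}$.

We finish with the logical consequences. The first part below is the analogue of Theorem~\ref{thm:known}(a) over the reals. The second concerns outputs that stabilize, a semantics for which \citet{pflueger} related recurrent GNNs with unrestricted functions to bisimulation invariance.

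\begin{theorem}
Let $\sigma$ be $\clip$, the ReLU, or an activation as in Theorem~\ref{thm:smooth}, and let $P$ be a node property.
\begin{enumerate}
\item[(a)] Some $\sigma$-simple GNN expresses $P$ if and only if $P$ is definable in $\omega$-GML. In particular, R-simple and arbitrary recurrent GNNs over the reals have the same expressive power.
\item[(b)] Some $\sigma$-simple GNN has outputs that are eventually $+1$ at all nodes with $P$, and eventually $-1$ at all other nodes, if and only if $P$ depends only on the color sequence $(c_t(v))_{t\ge0}$.
\end{enumerate}
In both parts one network, depending only on $\sigma$, serves for all $P$.
\end{theorem}

\begin{proof}
Simulation preserves acceptance and eventual values. So (a) follows from Theorems~\ref{thm:known}(b), \ref{thm:relu} and~\ref{thm:smooth}.

In (b), necessity follows from Lemma~\ref{lem:colors}. For sufficiency, enumerate all graphs with a distinguished node. Let $F$ be the set of colors $c$ such that the first distinguished node whose color sequence contains $c$ has $P$. Consider the one-dimensional GNN with features $c_t(v)$ and accepting set $F$. The color $c_t(v)$ determines $t$ and all earlier colors of $v$, by repeatedly taking the exponent of $2$ until the result is odd. Hence two different color sequences share only finitely many terms. Only finitely many nodes precede a given node $v$ in the enumeration. So for large $t$, the first node whose sequence contains $c_t(v)$ has the same sequence as $v$, and $b_t(v)$ is correct. The universal network simulates this GNN.
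\end{proof}

\end{document}
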